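# A Short Proof of Selection Consistency for Ultrahigh-Dimensional Image-on-Scalar Regression With Regular Spline Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article revisits the doubly penalized spline estimator of Li, Wang, and Wang (2020), which classifies covariate effects on an image as zero, constant, or spatially varying. We give a short proof of their main theorem, that the classification is consistent when a fixed number of bounded covariates are active. The proof compares a minimizer with one competitor, obtained by projecting the inactive part of the fit onto the active part. It keeps the original range of dimensions and tuning parameters and needs only second moments of the errors. We add three explicit design conditions: the splines approximate the coefficients adequately, the pixels are spread evenly, and the centering of the basis is nondegenerate. Counterexamples show that the theorem as printed is false if either of the last two is omitted. The same proof gives root-$n$ rates. Asymptotic normality follows when the pixels are asymptotically uniform and the covariance function is continuous.

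**KEYWORDS:** Adaptive group lasso; Bivariate splines; Imaging data; Varying coefficient models

## 1. Introduction

Imaging genetics studies record an image for each subject together with far more candidate predictors than there are subjects. The analyst wants to know which predictors matter, and which of those act differently in different parts of the image. For $n$ subjects and a planar domain $\Omega$, both questions can be posed in the spatially varying coefficient model (SVCM)

$$
Y_i(s)=\sum_{k=1}^pX_{ik}\{\alpha_{0k}+\beta_{0k}(s)\}+\eta_i(s)+\varepsilon_i(s),\qquad \int_\Omega\beta_{0k}=0. \tag{1}
$$

The images are observed at fixed locations $s_1,\dots,s_N$, and $p\ge2$ may grow with $n$. The subjects are independent and identically distributed. The covariates, the process $\eta_i$ and the measurement error $\varepsilon_i$ have mean zero and are independent of one another. The process $\eta_i$ has covariance function $G$, and $\varepsilon_i$ is uncorrelated across locations.

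Li, Wang, and Wang (2020), henceforth LWW, fit (1) by splines over a triangulation, with separate adaptive lasso penalties (Zou 2006) on the constant and varying parts. Their main result, Theorem 4, states that the fit identifies the structure of (1) with probability tending to one. Their Theorems 5 and 6 give rates and a limit law. Related results cover grouped linear models (Wei and Huang 2010), additive models (Huang, Horowitz, and Wei 2010; Li, Wang, and Nettleton 2019), and functional responses (Fan and Reimherr 2017).

The established route to such results goes through the Karush–Kuhn–Tucker conditions. One solves the problem on the true support, expresses the solution through an inverse Gram matrix and a subgradient, and bounds the resulting terms in each inactive condition. A further step shows that no other minimizer exists. See Wainwright (2009), Zhou, van de Geer, and Bühlmann (2009), and, for a recent use, Fan et al. (2026). Model (1) brings an extra obstacle: the Gram matrix of the centered basis of LWW can have an eigenvalue as large in order as its dimension.

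In this article, we replace that route by one comparison. Delete the inactive coefficients of a minimizer, and add to its active coefficients the projection of the deleted fit. The change in fit is orthogonal to the active space, so the loss can increase only through the noise and the approximation error. The saving in penalty is larger. This argument constructs no candidate solution or dual vector, needs no preliminary rate, and applies to all minimizers at once. The product form of the design controls the projection without a bound on the largest eigenvalue.

Several ingredients have precedents. The closest is the support containment lemma of Tropp (2006, Lemma 6), and our constant $K$ is a block version of the quantity in his exact recovery coefficient. Removing a variable by moving weight to others also appears in Tibshirani (2013, Lemma 14). Our noise bound is the bounded differences argument used by Maurer and Pontil (2012), and Lounici et al. (2009) treated the group lasso with finite-variance noise. We did not have access to the supplement of LWW and use nothing from it.

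One qualification is essential. Read literally, Theorem 4 of LWW is false, because its assumptions permit clustered pixels and degenerate bases. We prove its full conclusion after adding Assumption 7, which excludes these cases and makes the required spline accuracy explicit. The remaining assumptions are those of LWW or weaker.

Section 2 defines the estimator, and Section 3 states the assumptions and theorems. Section 4 gives the counterexamples, and Section 5 concludes. The proofs of the theorems are in the supplementary materials that follow.

## 2. SVCM and Its Estimation

### 2.1. Triangulations and Bivariate Splines

Let $\Omega$ be a fixed compact polygonal domain with Lipschitz boundary. Let $\triangle$ be a triangulation of $\Omega$ with longest edge $h$, and let $\mathcal S_d^r(\triangle)$ consist of the $C^r$ piecewise polynomials of degree at most $d$. Here $d$ and $r$ are fixed.

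Smoothness imposes a linear constraint $\mathbf Hc=0$ on the vector $c$ of Bernstein coefficients from all triangles. A QR decomposition of $\mathbf H^\top$ gives a matrix $\mathbf Q_2$ whose columns are an orthonormal basis of the null space of $\mathbf H$. Denote the corresponding splines by $B_0^*,\dots,B_J^*$. As in LWW, set

$$
\kappa_\ell=\frac{\int_\Omega B_\ell^*}{\int_\Omega B_0^*},\qquad
\nu_\ell=\|B_\ell^*-\kappa_\ell B_0^*\|_{L^2},\qquad
B_\ell=\frac{B_\ell^*-\kappa_\ell B_0^*}{\nu_\ell}.
$$

Then $\mathbf B=(B_1,\dots,B_J)^\top$ is a basis of the splines with zero integral.

### 2.2. Adaptive Group Lasso Estimator

Given initial estimators $\widetilde\alpha_k$ and $\widetilde\gamma_k$, the estimator $(\widehat\alpha,\widehat\gamma)$ minimizes

$$
\sum_{i=1}^n\sum_{j=1}^N\Big[Y_i(s_j)-\sum_{k=1}^pX_{ik}\{\alpha_k+\mathbf B(s_j)^\top\gamma_k\}\Big]^2
+\rho_1\sum_{k=1}^p\frac{|\alpha_k|}{|\widetilde\alpha_k|}
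+\rho_2\sum_{k=1}^p\frac{\|\gamma_k\|}{\|\widetilde\gamma_k\|}, \tag{2}
$$

where $\|\cdot\|$ is the Euclidean norm. A coefficient whose initial estimate is zero is held at zero. Put $\widehat\beta_k=\mathbf B^\top\widehat\gamma_k$ and

$$
\mathcal C=\{k:\alpha_{0k}\ne0\},\qquad
\mathcal A_v=\{k:\beta_{0k}\ne0\},\qquad
\mathcal A_c=\mathcal C\setminus\mathcal A_v,\qquad
\mathcal A=\mathcal C\cup\mathcal A_v.
$$

The selected structure is

$$
\widehat{\mathcal A}_v=\{k:\widehat\gamma_k\ne0\},\qquad
\widehat{\mathcal A}_c=\{k:\widehat\alpha_k\ne0,\ \widehat\gamma_k=0\}.
$$

## 3. Theoretical Properties

Limits are taken as $n,N\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $N$, $p$ or $\triangle$. Write $Q_N$ for the empirical distribution of the locations, $\langle f,g\rangle_N=\int fg\,dQ_N$, and $\|f\|_N^2=\langle f,f\rangle_N$.

### 3.1. Technical Assumptions

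**Assumption 1 (Model).** The size of $\mathcal A$ is fixed. For $k\in\mathcal C$, $|\alpha_{0k}|\ge c$. For $k\in\mathcal A_v$, $\|\beta_{0k}\|_{L^2}\ge c$, and $\beta_{0k}$ is bounded in the Sobolev space $\mathcal W^{d+1,\infty}(\Omega)$.

**Assumption 2 (Covariates).** Almost surely $|X_{ik}|\le c_X$. The smallest eigenvalue of the covariance matrix of $(X_{ik})_{k\in\mathcal A}$ is at least $c$.

**Assumption 3 (Errors).** For all $s$, $G(s,s)+\mathrm E\,\varepsilon_i(s)^2\le C$.

**Assumption 4 (Triangulations).** Every triangle has inradius at least $ch$. Moreover, $Nh^2\to\infty$ and $nh^{2(d+1)}\to0$.

**Assumption 5 (Initial estimators).** For some sequences $r_\alpha,r_\gamma\to\infty$,

$$
r_\alpha\max_{k\notin\mathcal C}|\widetilde\alpha_k|=O_P(1),\qquad
r_\gamma\max_{k\notin\mathcal A_v}\|\widetilde\gamma_k\|=O_P(1).
$$

With probability tending to one, $\min_{k\in\mathcal C}|\widetilde\alpha_k|\ge c$ and $\min_{k\in\mathcal A_v}\|\widetilde\gamma_k\|\ge c$.

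**Assumption 6 (Tuning parameters).**

$$
\frac{\sqrt{nN^2\log p}}{\min(\rho_1r_\alpha,\rho_2r_\gamma)}\to0,\qquad
\frac{\rho_1^2+\rho_2^2}{nN^2}\to0.
$$

**Assumption 7 (Regular spline design).**

(a) Each $\beta_{0k}$, $k\in\mathcal A_v$, is within $o(n^{-1/2})$ of $\mathcal S_d^r(\triangle)$ in the supremum norm.

(b) For a distribution $Q$ with positive continuous density on $\Omega$, $|Q_N(D)-Q(D)|=o(h^2)$ uniformly over half-open axis-parallel squares $D$ of side at most $h$.

(c) $\int_\Omega|B_0^*|+\max_\ell|\int_\Omega B_\ell^*|\le C\,|\int_\Omega B_0^*|$.

*Remark 1.* Assumptions 1–6 are taken from Assumptions 1–3, 5, 6, 9, 10, 12 and 13 of LWW. Their Assumption 12 has $\mathcal A_c$ in place of $\mathcal C$. Since they require consistent initial estimators, this amounts to $\alpha_{0k}=0$ on $\mathcal A_v$, which is the special case $\mathcal C=\mathcal A_c$ of our version. We do not need their sub-Gaussian and Donsker conditions, or the further requirements

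$$
\frac{\sqrt{nN^2\log(pJ)}}{\rho_2r_\gamma}\to0,\qquad
\frac{nNh^{d+1}}{\min(\rho_1r_\alpha,\rho_2r_\gamma)}\to0,\qquad
\frac{n}{J^{d+1}\log(pJ)}\to0. \tag{3}
$$

*Remark 2.* Each part of Assumption 7 holds in a standard setting.

Part (a) follows from Assumptions 1 and 4 when the splines have full approximation order. For $d\ge3r+2$, the range named in Section 4.1 of LWW, Lai and Schumaker (1998) prove that every $f\in\mathcal W^{d+1,\infty}(\Omega)$ is uniformly within $Ch^{d+1}\|f\|_{\mathcal W^{d+1,\infty}}$ of a spline. Their constant depends only on $d$, $\Omega$ and the smallest angle of $\triangle$. For $r=0$ and $d\ge1$, Lagrange interpolation gives the same bound. The bias term $h^{d+1}$ in LWW presupposes this order, which can fail for other $(d,r)$ (de Boor and Jia 1993).

Part (b) replaces Assumption 4 of LWW, which bounds the difference between the distribution functions of $Q_N$ and $Q$ by $O(N^{-1/2})$. That bound, taken over the plane, implies (b) when $Nh^4\to\infty$. On a square pixel lattice, (b) always holds with $Q$ uniform. Indeed, $O(hN^{1/2})$ pixels meet the boundary of $D\cap\Omega$ and $O(N^{1/2})$ meet that of $\Omega$, so the difference in (b) is $O(hN^{-1/2})=o(h^2)$.

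Part (c) restricts the choice of $\mathbf Q_2$, which LWW leave open. It holds for the natural nonnegative local basis when $r=0$, since all its integrals are of order $h^2$. For any $d$ and $r$, it holds if the first column of $\mathbf Q_2$ has equal entries. In that case $B_0^*$ is a constant of order $h$, and $\|B_\ell^*\|_{L^2}\le Ch$ for all $\ell$.

### 3.2. Selection, Rates and Normality

The first theorem gives the conclusion of Theorem 4 of LWW. The second implies the bounds in their Theorem 5.

**Theorem 1.** *Under model (1) and Assumptions 1–7, with probability tending to one, (2) has a unique minimizer, $\widehat{\mathcal A}_c=\mathcal A_c$, and $\widehat{\mathcal A}_v=\mathcal A_v$.*

**Theorem 2.** *Under model (1) and Assumptions 1–7,*

$$
\sum_{k\in\mathcal C}(\widehat\alpha_k-\alpha_{0k})^2+\sum_{k\in\mathcal A_v}\|\widehat\beta_k-\beta_{0k}\|_{L^2}^2=O_P(n^{-1}).
$$

**Theorem 3.** *Suppose in addition that $Q$ is uniform, $G$ is continuous, and the laws of $\eta_i$ and $X_{i\mathcal C}=(X_{ik})_{k\in\mathcal C}$ do not depend on $n$. Let $\Sigma=\mathrm E X_{i\mathcal C}X_{i\mathcal C}^\top$ and $\bar G=\iint G\,dQ\,dQ$. Then*

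$$
\sqrt n\,(\widehat\alpha_{\mathcal C}-\alpha_{0\mathcal C})\xrightarrow{D}N(0,\bar G\,\Sigma^{-1}).
$$

*Remark 3.* When $\mathcal C=\mathcal A_c$, this is the limit in Theorem 6 of LWW. Their projections $\Gamma_k$ vanish, because $\mathrm E\int X_kX_lg\,dQ=0$ whenever $\int g\,dQ=0$. Their matrices therefore reduce to $\Xi=|\Omega|\Sigma$ and $\Xi_e=|\Omega|^2\bar G\,\Sigma$. Their formula uses Lebesgue measure and needs $Q$ uniform: if $\mathcal A_v$ is empty, our proof gives the factor $\iint G\,dQ\,dQ$ for any $Q$.

## 4. Two Counterexamples

This section is not used in the proofs of the theorems.

**Proposition 1.** *There are two sequences of problems that satisfy all the assumptions of Theorem 4 of LWW and for which $\Pr(\widehat{\mathcal A}_c=\mathcal A_c,\ \widehat{\mathcal A}_v=\mathcal A_v)\to0$. Of the three parts of Assumption 7, the first violates only (b) and the second only (c).*

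*Proof.* Let $n$ run through the powers of 4, and take $\Omega=[0,1]^2$, $N=n^4$, $p=2$, $d=1$ and $r=0$. Divide $\Omega$ into small squares of side $n^{-3/2}$ and cut each along its falling diagonal, so that $J\asymp n^3$. Write $x$ for the first coordinate and put $\psi=1+x$.

Let all true coefficients be zero and the $X_{ik}$ be independent random signs. Take $\eta_i=\zeta_i\psi$, with the $\zeta_i$ and $\varepsilon_i(s_j)$ independent standard normal. Set

$$
|\widetilde\alpha_k|=\|\widetilde\gamma_k\|=n^{-1/2},\qquad r_\alpha=r_\gamma=n^{1/2},\qquad \rho_1=\rho_2=N\log n.
$$

These choices satisfy Assumptions 1–6, condition (3), and the remaining conditions of LWW on covariates and errors.

Correct selection means that zero minimizes (2). For any unit vector $\gamma$, this requires

$$
\Big|n^{-1/2}\sum_iX_{i1}\langle\mathbf B^\top\gamma,Y_i\rangle_N\Big|\le\tfrac12\log n.
$$

The variable inside the absolute value is centered normal with variance at least $\langle\mathbf B^\top\gamma,\psi\rangle_N^2$. It therefore suffices to find a unit vector with $|\langle\mathbf B^\top\gamma,\psi\rangle_N|\ge cn^{1/4}$.

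*Clustered locations.* Take any basis satisfying (c). Divide $\Omega$ into $n^2$ cells of side $1/n$. In each cell put $n^2$ locations on the rising diagonal, at coordinate offsets $(j-\frac12)n^{-3}$. A rectangle anchored at the origin has mass error at most $n^{-2}$ in its corner cell and at most $n^{-4}$ in each of the at most $2n$ other cells it cuts. Thus Assumption 4 of LWW holds with $Q$ uniform.

The locations occupy $n^{5/2}$ small squares. Let $g$ be the linear spline equal to one at their vertices and zero at all other vertices. Its support has area at most $9n^{-1/2}$. Writing $g-\int g=\mathbf B^\top\gamma$, we get

$$
\langle\mathbf B^\top\gamma,\psi\rangle_N\ge1-9n^{-1/2},\qquad \|\mathbf B^\top\gamma\|_{L^2}\le3n^{-1/4}.
$$

By (S.7) below, which does not use (b), $\|\gamma\|\le Cn^{-1/4}$. Normalizing $\gamma$ gives the required vector.

*Degenerate centering.* Take a square lattice of spacing $n^{-2}$. Choose orthonormal null vectors of $\mathbf H$ whose splines $b_0,\dots,b_J$ satisfy $b_0\propto x-\frac12$ and $\int b_\ell\ne0$ for $\ell\ge1$. This is possible because integration is a nonzero functional on the orthogonal complement of the first vector. Rotate the first two vectors through a small angle $\vartheta\ne0$ to obtain $\mathbf Q_2$.

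As $\vartheta\to0$ with $n$ fixed, every $|\kappa_\ell|\to\infty$, so every $B_\ell$ approaches $\pm\sqrt{12}\,(x-\frac12)$. The integral of this function against $\psi$ is $\pm12^{-1/2}$. Hence, for large $n$ and small enough $\vartheta$, $|\langle B_\ell,\psi\rangle_N|\ge\frac14$ for all $\ell$. The unit vector proportional to $\langle\mathbf B,\psi\rangle_N$ then gives at least $\sqrt J/4$. ∎

## 5. Discussion

Selection consistency for (2) rests on one comparison of objective values, one concentration bound, and two elementary inequalities for the basis. It does not depend on the theory of the unpenalized estimator or on empirical process methods.

Assumption 7 is sufficient, and we do not claim that it is the weakest possible. Parts (b) and (c) enter Theorems 1 and 2 only through Lemma S.2. Those theorems therefore also hold whenever the empirical and $L^2$ Gram matrices of $(1,\mathbf B^\top)$ have eigenvalues bounded away from zero and infinity. Because the penalty depends on the basis, part (c) should be checked for the matrix that a particular QR routine returns.

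## Supplementary Materials

### S.1. Two Lemmas

Let $Z$ map block vectors $\theta=(\theta_m)$ linearly into a Euclidean space, and put $\|\theta\|_1=\sum_m\|\theta_m\|$. Let $\Theta$ be the set of vectors that vanish outside a set $T$ of blocks. For weights $\lambda_m\in(0,\infty]$, consider

$$
F(\theta)=\tfrac12\|Y-Z\theta\|^2+\sum_m\lambda_m\|\theta_m\|,\qquad Y=Z\theta^*+R,\quad\theta^*\in\Theta.
$$

Write $\mu=\max_{m\in T}\lambda_m$ and $\Lambda=\min_{m\notin T}\lambda_m$, and assume $\mu<\infty$. An empty maximum is zero and an empty minimum is infinite.

**Lemma S.1.** *Suppose that, for every $v$,*

(i) $|\langle R,Zv\rangle|\le t\|v\|_1$;

(ii) *some $b\in\Theta$ satisfies $\|b\|_1\le K\|v\|_1$ and $Z(v-b)\perp Z\Theta$.*

*If $\Lambda>t+K(t+\mu)$, then every minimizer of $F$ lies in $\Theta$.*

*Proof.* Let $v$ be the part of a minimizer $\widehat\theta$ outside $T$, and take $b$ from (ii). Put $\theta'=\widehat\theta-v+b\in\Theta$ and $U=Z(v-b)$. Since $U\perp Z(\theta^*-\theta')$,

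$$
\tfrac12\|Y-Z\widehat\theta\|^2-\tfrac12\|Y-Z\theta'\|^2=\tfrac12\|U\|^2-\langle R,U\rangle\ge-t(1+K)\|v\|_1.
$$

The penalty at $\widehat\theta$ exceeds that at $\theta'$ by at least $(\Lambda-K\mu)\|v\|_1$. Hence

$$
0\ge F(\widehat\theta)-F(\theta')\ge\{\Lambda-t-K(t+\mu)\}\|v\|_1,
$$

and $v=0$. ∎

**Lemma S.2.** *Under Assumptions 4, 7(b) and 7(c), the following hold for large $n$. For all $a\in\mathbb R$ and $\gamma\in\mathbb R^J$,*

$$
a^2+\|\gamma\|^2+\|\mathbf B^\top\gamma\|_{L^2}^2\le C\|a+\mathbf B^\top\gamma\|_N^2. \tag{S.1}
$$

*For every random or deterministic function $f$ on the locations,*

$$
\mathrm E\|\langle\mathbf B,f\rangle_N\|^2\le C\max_j\mathrm Ef(s_j)^2. \tag{S.2}
$$

Lemma S.2 is proved in Section S.3.

### S.2. Proof of Theorems 1 and 2

Give $\mathbb R^n$ the inner product $\langle x,y\rangle_n=n^{-1}\sum_ix_iy_i$, and give $n\times N$ arrays the corresponding average over both indices. Let $X_k=(X_{ik})_{i\le n}$, and let $x\otimes f$ be the array with entries $x_if(s_j)$. Dividing (2) by $2nN$ gives $F$, with blocks $\alpha_k$ and $\gamma_k$ and

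$$
Z\theta=\sum_kX_k\otimes(\alpha_k+\mathbf B^\top\gamma_k).
$$

Let $T$ consist of the blocks $\alpha_k$, $k\in\mathcal C$, and $\gamma_k$, $k\in\mathcal A_v$. Assumptions 5 and 6 give

$$
\mu=o_P(n^{-1/2}),\qquad \Lambda^{-1}=o_P\{(n/\log p)^{1/2}\}. \tag{S.3}
$$

For $l\in\mathcal A_v$, subtract the mean from the spline in Assumption 7(a). This yields $\gamma_l^*$ such that $\delta_l=\beta_{0l}-\mathbf B^\top\gamma_l^*$ is uniformly $o(n^{-1/2})$. Let $\theta^*\in\Theta$ have these spline blocks and the true constants. The $i$th row of $R$ is then

$$
R_i=e_i+\sum_{l\in\mathcal A_v}X_{il}\delta_l,\qquad e_i=\eta_i+\varepsilon_i.
$$

*Step 1: the noise.* Put $\bar{\mathbf B}=(1,\mathbf B^\top)^\top$ and

$$
t_k=\Big\|n^{-1}\sum_iX_{ik}\langle\bar{\mathbf B},R_i\rangle_N\Big\|.
$$

Condition (i) holds with $t=\max_kt_k$. For $v\in\Theta$, it holds with $t_0=\max_{k\in\mathcal A}t_k$. By (S.2), the $\delta_l$ contribute $o(n^{-1/2})$ to $t_k$, uniformly in $k$. Also by (S.2), the vectors $\xi_i=\langle\bar{\mathbf B},e_i\rangle_N$ satisfy $W^2:=\sum_i\|\xi_i\|^2=O_P(n)$.

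We use the inequality of McDiarmid (1989). If $\Phi$ is a function of independent variables, and changing the $i$th changes $\Phi$ by at most $d_i$, then $\Pr(\Phi>\mathrm E\Phi+y)\le\exp(-2y^2/\sum_id_i^2)$ for $y>0$.

Condition on the errors and take $\Phi_k=\|\sum_iX_{ik}\xi_i\|$. Then $d_i=2c_X\|\xi_i\|$. Since the $X_{ik}$ are centered and independent over $i$, the conditional mean of $\Phi_k$ is at most $c_XW$. Thus $\Pr\{\Phi_k>c_XW(1+y)\}\le e^{-y^2/2}$, and union bounds give

$$
t=O_P\{(\log p/n)^{1/2}\},\qquad t_0=O_P(n^{-1/2}). \tag{S.4}
$$

*Step 2: the projection.* By Assumption 2 and Chebyshev's inequality, the smallest eigenvalue of $(\langle X_k,X_l\rangle_n)_{k,l\in\mathcal A}$ is at least some $c>0$ with probability tending to one. Work on this event. Applying the eigenvalue bound at each location and then (S.1), we obtain, for $b=(\alpha,\gamma)\in\Theta$,

$$
\|b\|_1^2+\sum_l\|\mathbf B^\top\gamma_l\|_{L^2}^2\le C\sum_l\|\alpha_l+\mathbf B^\top\gamma_l\|_N^2\le C\|Zb\|^2. \tag{S.5}
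$$

We now verify (ii) with a constant $K$. By linearity, we may take $v$ to have a single nonzero block. If this is a constant block, let $Zb$ be the projection of $Zv$ onto $Z\Theta$. Then $\|b\|_1\le C\|Zv\|\le C\|v\|$.

Otherwise $Zv=X_k\otimes g$ with $g=\mathbf B^\top v$. Regress $X_k$ on the covariates with varying effects:

$$
X_k=\sum_{l\in\mathcal A_v}a_lX_l+x,\qquad \langle x,X_l\rangle_n=0\quad(l\in\mathcal A_v).
$$

Here $\langle x,x\rangle_n\le c_X^2$, and $\sum_l|a_l|\le C$ by the eigenvalue bound. The array $\sum_la_lX_l\otimes g$ equals $Zb'$, where $b'\in\Theta$ has spline blocks $a_lv$. Hence $\|b'\|_1\le C\|v\|$.

Let $Zb''$ be the projection of $x\otimes g$ onto $Z\Theta$. Only the constant blocks $\alpha_l''$ of $b''$ contribute to the inner product with $x\otimes g$. By (S.2) with $f=1$,

$$
\|Zb''\|^2=\langle Zb'',x\otimes g\rangle=\sum_{l\in\mathcal C}\alpha_l''\langle X_l,x\rangle_n\langle1,g\rangle_N\le C\|b''\|_1\|v\|.
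$$

Then (S.5) gives $\|b''\|_1\le C\|v\|$, so $b=b'+b''$ satisfies (ii).

*Step 3: conclusion.* By (S.3) and (S.4), $\{t+K(t+\mu)\}/\Lambda=o_P(1)$. With probability tending to one, Lemma S.1 therefore places every minimizer in $\Theta$. A minimizer exists by coercivity. It is unique because (S.5) makes $F$ strictly convex on $\Theta$.

For $u=\widehat\theta-\theta^*\in\Theta$, the inequality $F(\widehat\theta)\le F(\theta^*)$ and (S.5) give

$$
\tfrac12\|Zu\|^2\le(t_0+\mu)\|u\|_1\le C(t_0+\mu)\|Zu\|.
$$

Thus $\|Zu\|=O_P(n^{-1/2})$. Together with (S.5) and the bound on $\delta_l$, this proves Theorem 2.

By Theorem 2 and Assumption 1, every block in $T$ has a nonzero estimate with probability tending to one. All other blocks vanish, which proves Theorem 1. ∎

### S.3. Proof of Lemma S.2

Map each triangle affinely onto a fixed triangle, where all norms on polynomials of degree at most $d$ are equivalent. The shape condition in Assumption 4 and the orthonormality of the columns of $\mathbf Q_2$ give

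$$
\Big\|\sum_{\ell=0}^Jz_\ell B_\ell^*\Big\|_{L^2}\asymp h\|z\|. \tag{S.6}
$$

By Assumption 7(c), $|\kappa_\ell|\le C$, so $\nu_\ell\asymp h$. Write

$$
\mathbf B^\top\gamma=\phi-\frac{\int\phi}{\int B_0^*}B_0^*,\qquad \phi=\sum_{\ell=1}^J\frac{\gamma_\ell}{\nu_\ell}B_\ell^*.
$$

Applying (S.6) to each of these two splines yields

$$
\|\gamma\|\le C\|\mathbf B^\top\gamma\|_{L^2},\qquad \|\phi\|_{L^2}\le C\|\gamma\|. \tag{S.7}
$$

Next, let $g$ be a spline and let $w$ be $g$, $|g|$ or $g^2$. On a triangle $\tau$, put $M=\sup_\tau|w|$. The same equivalence of norms shows that $h^2M\le C\int_\tau|w|$ and that $w$ has Lipschitz constant at most $CM/h$ on $\tau$.

Fix $\epsilon\in(0,1)$ and tile the plane by squares of side $\epsilon h$. On each of the $O(\epsilon^{-2})$ squares inside $\tau$, $w$ varies by at most $C\epsilon M$. The $O(\epsilon^{-1})$ squares that meet the boundary of $\tau$ have total $Q$-mass $O(\epsilon h^2)$. By Assumption 7(b),

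$$
\Big|\int_\tau w\,d(Q_N-Q)\Big|\le\{C\epsilon+o(1)\}h^2M.
$$

Sum over the triangles, assigning each location to one of them, and let $\epsilon\downarrow0$. Uniformly in $g$,

$$
\Big|\int w\,d(Q_N-Q)\Big|\le o(1)\int_\Omega|w|. \tag{S.8}
$$

The density of $Q$ is bounded above and below, so $\|g\|_N\asymp\|g\|_{L^2}$ and $\int|g|\,dQ_N\le C\int|g|$. Now (S.1) follows from (S.7) and the identity

$$
\|a+\mathbf B^\top\gamma\|_{L^2}^2=a^2|\Omega|+\|\mathbf B^\top\gamma\|_{L^2}^2.
$$

Finally, put $\omega=|B_0^*|/|\int B_0^*|$. Assumption 7(c) gives $\langle\omega,1\rangle_N\le C$. For $\|\gamma\|=1$, (S.7) gives $\|\phi\|_N+|\int\phi|\le C$. By the Cauchy–Schwarz inequality,

$$
|\langle\mathbf B^\top\gamma,f\rangle_N|^2\le C\{\|f\|_N^2+\langle\omega,|f|\rangle_N^2\}\le C\langle1+\omega,f^2\rangle_N.
$$

Taking the supremum over $\gamma$ and then expectations proves (S.2). ∎

### S.4. Proof of Theorem 3

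For $k\in\mathcal C$, optimality in $\alpha_k$ gives

$$
|\langle R-Zu,X_k\otimes1\rangle|\le\mu=o_P(n^{-1/2}).
$$

The $\delta_l$ contribute $o(n^{-1/2})$ to this inner product. Each spline $\mathbf B^\top(\widehat\gamma_l-\gamma_l^*)$ has $L^2$ norm $O_P(n^{-1/2})$ and zero integral under the uniform distribution $Q$. By (S.8), its contribution is $o_P(n^{-1/2})$. Therefore

$$
\{\Sigma+o_P(1)\}\sqrt n\,(\widehat\alpha_{\mathcal C}-\alpha_{0\mathcal C})=n^{-1/2}\sum_iX_{i\mathcal C}\langle e_i,1\rangle_N+o_P(1).
$$

Assumption 7(b), applied to a tiling by squares of side $h$, shows that $Q_N\to Q$ weakly. Since $G$ is continuous,

$$
\mathrm E\Big(\langle e_i,1\rangle_N-\int\eta_i\,dQ\Big)^2\le\frac CN+\iint G\,d(Q_N-Q)\,d(Q_N-Q)\to0.
$$

The summands above are independent and centered, so replacing $\langle e_i,1\rangle_N$ by $\int\eta_i\,dQ$ changes the right side by $o_P(1)$. The vectors $X_{i\mathcal C}\int\eta_i\,dQ$ have covariance $\bar G\,\Sigma$. The central limit theorem and Slutsky's theorem complete the proof. ∎
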